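\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Uc}{\mathcal{U}}

\numberwithin{equation}{section}
\begin{document}

\title[Second-order entropic stability for Sidon sets]
{Second-order entropic stability for Sidon sets in infinite abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X,X'$ be independent copies of a discrete random variable on an abelian
group $G$, with $H(X)\le D$ and $H(\{X,X'\}\mid X+X')\le e^{-L}$. Let $\Phi^G$ be
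the worst-case mass that must be deleted to leave a Sidon support. Woo proved
that $\Phi^G\sim D/L$ for fixed $D>0$ as $L\to\infty$, both for $G=\Z$ and for
the supremum over all groups. In the same regime we determine $D/\Phi^G$ up to
$o(1)$ for every infinite abelian group. It is $L+\log\log L+\log(2D)+2+o(1)$
for the integers, whereas the supremum over all groups gives
$L-\log L+\log\log L+\log D+1+o(1)$. Exactly four expansions occur, and the
kernel and image of the doubling map decide which one applies. For the supremum
over all groups we also obtain the expansion for $h$-fold sums with $h$ fixed,
uniformly for lists of at most $e^{\sqrt L}$ candidates. The integer examples
come from affine maps over $\F_2$, and they show that Tur\'an's bound is sharp
for extracting Sidon subsets from a finite set with a nearly maximal sumset.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

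A sum can conceal its summands for two reasons. In the integers, a relation such
as $1+4=2+3$ involves at least three different points. In a group with elements
of order two, a relation $a+a=b+b$ involves only two. Either relation can be
destroyed by deleting a point. If ambiguous sums are rare, does the probability
that has to be deleted depend on which relations the group allows?

Let $X,X'$ be independent copies of a discrete random variable on an abelian
group $G$, and write $U=\{X,X'\}$ for the multiset they form and $S=X+X'$ for
their sum. A \emph{Sidon set} is a set in which different unordered pairs,
repetitions allowed, have different sums. Let $\delta_2(X)$ be the infimum of
$\PR(X\notin B)$ over Sidon sets $B$, and put
\[
 \Phi^G(C,D)=\sup\{\delta_2(X):\ H(U\mid S)\le C,\ H(X)\le D\},
 \qquad \Phi(C,D)=\sup_G\Phi^G(C,D).
\]
Logarithms are natural, and throughout
\[
 L=\log(1/C),\qquad \varepsilon=\frac{\log\log L}{\log L}.
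\]
Li, Gavalakis, and Kontoyiannis asked whether $\Phi(C,D)\to0$ as $C\downarrow0$
\cite[after Example~5.4]{LGK}. Woo \cite[Theorem~1.1]{Woo} showed that $\Phi$ and
$\Phi^\Z$ are both asymptotic to $D/L$. The estimates in that paper give
\[
 L-2\log L-O(1)\ \le\ D/\Phi\ \le\ D/\Phi^\Z\ \le\ L+o(L).
\]
We reduce the uncertainty from $o(L)$ to $o(1)$, in every infinite abelian group.
Write $G[2]$ and $2G$ for the kernel and the image of $x\mapsto2x$. Since
$G/G[2]\cong2G$, at most one of them is finite when $G$ is infinite.

\begin{theorem}[Second-order stability for Sidon sets]\label{thm:main}
Fix $D>0$ and an infinite abelian group $G$. As $C\downarrow0$,
\[
 \frac{D}{\Phi^G(C,D)}=O(\varepsilon)+
 \begin{cases}
  L+\log\log L+\log(2D)+2, & G[2]\text{ finite},\\
  L+\log(2D)+1, & 2G=\{0\},\\
  L+\log D+1, & 2G\text{ finite and nonzero},\\
  L-\log L+\log\log L+\log D+1, & G[2]\text{ and }2G\text{ infinite}.
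 \end{cases}
\]
The last expansion also holds for $D/\Phi(C,D)$.
\end{theorem}

Thus $\Phi^G$ is determined up to $o(L^{-2})$. The integers attain the leading
constant but are not extremal at the next order: for fixed $D$ and small $C$,
\[
 \Phi^\Z(C,D)<\frac DL<\Phi(C,D),\qquad
 \Phi(C,D)-\Phi^\Z(C,D)\sim\frac{D\log L}{L^2}.
\]

The upper bounds on $\Phi^G$ come from random selection. The argument of
\cite{Woo} discards every atom below a threshold and then pays for each remaining
collision. We instead keep an atom of mass $p$ with probability roughly
$1-\log(1/p)/\Lambda$, where $\Lambda$ is close to $L$. The expected discarded
mass is then about $H(X)/\Lambda$, and a collision is paid for only if all its
atoms are kept. When $G[2]$ is finite, the choices near the scale $e^{-\Lambda}$
must be correlated to reach the exact constant.

Where do the different expansions come from? Take one heavy atom and $n$ atoms of
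mass $p$. Suppose the equivocation is $dnp^2$ and a Sidon set can hold only a
fraction $\gamma=O(1/L)$ of the $n$ atoms. Saturating both constraints gives
\[
 D/\delta_2(X)\le L-\log L+\log D+1+(\log d+\gamma L)+o(1)
\]
(Lemma~\ref{lem:tune}), so the task is to make $\log d+\gamma L$ small. Blocks of
$m$ points with a common double have $\gamma=1/m$ and $d=\log m$. In $\Z$ there
are no such blocks, and intervals need $d$ of order $m^2\log m$ to reach
$\gamma=1/m$. We construct integer blocks with $\gamma\sim1/m$ and
$d\sim2m\log m$, and the choice $m\approx L$ matches the upper bound.

\subsection{What changes for lists and longer sums?}

Let $U_h$ be the multiset of $h$ independent copies of $X$, and $S_h$ its sum. A
set is $B_h[g]$ if no group element is the sum of more than $g$ multisets of $h$
of its points. Following \cite{Woo}, define the list equivocation
\[
 \Delta_h^{[g]}(X)=\inf_\chi H\bigl(U_h\mid S_h,\chi(U_h)\bigr),
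\]
where $\chi$ ranges over the labellings of multisets by $\{1,\dots,g\}$. Let
$\delta_{h,g}(X)$ be the infimum of $\PR(X\notin B)$ over $B_h[g]$ sets $B$. Let
$\Phi^G_{h,g}(C,D)$ be its supremum over laws on $G$ with
$\Delta^{[g]}_h(X)\le C$ and $H(X)\le D$, and put
$\Phi_{h,g}=\sup_G\Phi^G_{h,g}$. For fixed $h$ and $g$, both $\Phi_{h,g}$ and
$\Phi^\Z_{h,g}$ are asymptotic to $(h-1)D/L$ \cite[Theorem~1.2(2)]{Woo}.

\begin{theorem}[Lists and $h$-fold sums]\label{thm:general}
Fix $D>0$ and $h\ge2$, and put $k=h-1$. The following hold as $C\downarrow0$,
uniformly for integers $1\le g\le e^{\sqrt L}$.
\begin{enumerate}
\item For each fixed infinite abelian group $G$, the ratio $D/\Phi^G_{2,g}(C,D)$
has the expansion in Theorem~\ref{thm:main}, except that the third line replaces
the second when $g\ge2$.
\item Over all abelian groups,
\[
 \frac{kD}{\Phi_{h,g}(C,D)}=L-\log L+\log\log L+\log(kD)+k+O(\varepsilon).
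\]
\item Over the integers, $\Phi^\Z_{h,g}(C,D)\le kD/L+O(L^{-2})$.
\end{enumerate}
\end{theorem}

Parts 2 and 3 separate the integers from general groups at second order for
every $h$. For $h\ge3$ we prove only this one-sided bound over $\Z$. The
uniformity in $g$ addresses, for Shannon entropy and in the stated range, the
question on growing lists in \cite[Section~8]{Woo}.

\subsection{A Tur\'an problem for finite sets}

For a finite set $A\subset\Z$, let $b(A)$ be the largest size of a Sidon subset
and let $E(A)=\binom{|A|+1}2-|A+A|$, which vanishes exactly when $A$ is Sidon.

\begin{theorem}[Sidon subsets and the size of the sumset]\label{thm:finite}
For every integer $d\ge1$,
\[
 \inf\Bigl\{\frac{b(A)}{|A|}:\ A\subset\Z\text{ finite and nonempty},\
 2E(A)\le d|A|\Bigr\}=\frac1{d+1}.
\]
\end{theorem}

The inequality $\ge$ follows at once from Tur\'an's theorem. The new point is
that additive structure gives no improvement on it.

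\subsection{Methods and relation to prior work}

Random variables with large entropic doubling were studied by Goh \cite{Goh} and
by Li, Gavalakis, and Kontoyiannis \cite{LGK}, whose stability bound depends on
the smallest atom. The closest work is \cite{Woo}. From it we take the list
formulation, the passage to arbitrary maps on multisets, and the step of deleting
a lightest atom from each multiset that is not the most likely in its fibre. Our
examples have the same outer form as those of \cite{Woo}, a heavy atom with
separated blocks; separated blocks appear earlier in \cite[Example~5.4]{LGK}. The
relation $ha=hb$ is used in \cite{Woo} to distinguish $\Z$ from general groups
for R\'enyi orders at which stability fails.

Sampling followed by deletion is the standard alteration method \cite{AS}. The
exponential clocks in Section~\ref{sec:correlated} are a weighted form of the
random-order proof of the Caro--Wei bound \cite{AS}; see \cite{STY} for weighted
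bounds of that type. Our additions are the entropy-dependent sampling
probabilities, the random clock rates that neutralize relations $2a=b+c$, and the
blocks of Section~\ref{sec:blocks}. Different constructions of sets with large
sumsets, based on sign patterns and codes, are due to Lewko and Lewko \cite{LL}.
Ma and Tang \cite{MT} solved the analogue of Theorem~\ref{thm:finite} for weak
Sidon sets, in which every relation has the form $2a=b+c$.

Section~\ref{sec:prelim} sets up notation. Sections~\ref{sec:independent}
and~\ref{sec:correlated} prove the deletion bounds, and
Sections~\ref{sec:blocks} and~\ref{sec:sharp} construct the examples and complete
the proofs of Theorems~\ref{thm:main} and~\ref{thm:general}.
Section~\ref{sec:finite} proves Theorem~\ref{thm:finite}, and
Section~\ref{sec:open} records two questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

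Let $X$ have countable support $A$ and masses $p_a$, and assume $H(X)\le D$. Put
$k=h-1$. Write $\Uc_h(B)$ for the multisets of size $h$ from $B$, $s(u)$ for the
sum of $u$, and $w_u=\PR(U_h=u)$. The weight $w_u$ is at least the product of the
masses of the $h$ entries of $u$. The \emph{diagonal} $[a]$ consists of $h$
copies of $a$ and has weight $p_a^h$. We write $u\subset B$ if all entries of $u$
lie in $B$.

Given a map $f$ on $\Uc_h(A)$, let $\sigma_u$ be the total weight of the fibre
containing $u$, and set
\begin{equation}\label{eq:Delta}
 \Delta_f=H\bigl(U_h\mid f(U_h)\bigr)=\sum_uw_u\log\frac{\sigma_u}{w_u}.
\end{equation}
Every term is nonnegative. Let $\delta_f$ be the infimum of $\PR(X\notin B)$ over
sets $B\subset A$ such that $f$ is injective on $\Uc_h(B)$. If $f=(s,\chi)$, such
a set is $B_h[g]$. Hence
\begin{equation}\label{eq:reduce}
 \delta_{h,g}(X)\le\delta_{(s,\chi)}\ \text{ for every }\chi,\qquad
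 \Delta^{[g]}_h(X)=\inf_\chi\Delta_{(s,\chi)}.
\end{equation}
In each fibre choose a multiset of largest weight and call it the \emph{leader}.
The other multisets are \emph{excess}.

The deletion bounds involve a parameter $\Lambda$, always taken sufficiently
large. Put
\[
 T=\log\Lambda,\qquad \ell_a=\log(1/p_a),\qquad K_a=e^\Lambda p_a,
\]
so that $\ell_a+\log K_a=\Lambda$. An atom is \emph{heavy} if $\ell_a\le10T$,
\emph{light} if $K_a\le T^5$, and \emph{medium} otherwise. We also call it
\emph{small} if $K_a\le\Lambda^2$; light atoms are small, and small atoms are not
heavy. Write $\log_+x=\max\{\log x,0\}$.

Implied constants, and the meaning of ``sufficiently large'', depend only on $D$
and $h$, and on $|G[2]|$ or $|2G|$ when that number is assumed finite.

\subsection{Basic properties}

An excess multiset has $\sigma_u\ge2w_u$, so \eqref{eq:Delta} gives
\begin{equation}\label{eq:excess}
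 \sum_{u\text{ excess}}w_u\le\Delta_f/\log2\le2\Delta_f .
\end{equation}
This is a weak form of the Hellman--Raviv inequality \cite{HR}. The next lemma
says that the entropy of the heavy atoms pays for one extra unit on all the light
mass.

\begin{lemma}[Entropy budget]\label{lem:budget}
The light atoms have total mass $O(1/\Lambda)$, and
\[
 \sum_{a\text{ not heavy}}p_a\ell_a+\sum_{a\text{ light}}p_a
 \le D+O\Bigl(\frac1{\Lambda T}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the mass of the atoms that are not heavy and $Q'\le Q$ the mass of the
light atoms. The entropy bound gives $Q\le D/(10T)$ and
$Q'\le D/(\Lambda-5\log T)$. A heavy atom has $p_a\le1-Q$ and hence
$\ell_a\ge Q$. The heavy atoms therefore contribute at least
$Q(1-Q)\ge Q'-QQ'$ to $H(X)$.
\end{proof}

\section{Independent sampling and deletion}\label{sec:independent}

We first show that independent sampling makes nondiagonal multisets cheap to
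remove.

\begin{lemma}[Nondiagonal multisets]\label{lem:sample}
Let $f$ be any map on $\Uc_h(A)$. Let $Y$ contain each atom $a$ independently
with probability $\rho_a\le2\log_+K_a/\Lambda$. Delete a lightest atom from every
nondiagonal excess multiset $u\subset Y$. The expected mass deleted is at most
$8e^{k\Lambda}\Delta_f/\Lambda^2$.
\end{lemma}

\begin{proof}
Only atoms with $K_a>1$ can lie in $Y$. Let $u$ be a nondiagonal multiset of such
atoms, let $a$ be its chosen lightest atom, and let $b\ne a$ be another of its
atoms. Then $w_u\ge p_aK_be^{-k\Lambda}$, and
\[
 \PR(u\subset Y)\le\rho_a\rho_b\le4(\log K_b)^2/\Lambda^2\le4K_b/\Lambda^2 .
\]
So $u$ costs at most $4e^{k\Lambda}w_u/\Lambda^2$ in expectation. Sum using
\eqref{eq:excess}.
\end{proof}

\begin{proposition}[Arbitrary maps]\label{prop:any}
For every map $f$ on $\Uc_h(A)$,
\[
 \Lambda\delta_f\le D+\Bigl(1+O\Bigl(\frac{\log T}T\Bigr)\Bigr)
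 \frac{e^{k\Lambda-h}}{kT}\,\Delta_f+O\Bigl(\frac1{\Lambda T}\Bigr).
\]
\end{proposition}

\begin{proof}
Take $\rho_a=1$ for heavy atoms and $\rho_a=\log_+K_a/\Lambda$ for the others.
Lemma~\ref{lem:sample} applies, since heavy atoms have $\log K_a\ge\Lambda/2$.
For atoms that are not heavy, $\Lambda(1-\rho_a)\le\ell_a$. Make the deletions of
the lemma. Also delete $a$ whenever $[a]$ is excess and $Y$ contains both $a$ and
another multiset in the fibre of $[a]$; let $\kappa_a$ be the probability of this
event. Of any two multisets in a fibre one is excess, so $f$ is injective on the
multisets that remain.

Put $\lambda=e^{-h}/\bigl(k(T-(5h+1)\log T)\bigr)$. We claim that
\begin{equation}\label{eq:diag}
 \Lambda\kappa_a\le\mathbf 1_{\{a\text{ light}\}}
 +\lambda K_a^k\log\frac{\sigma_{[a]}}{p_a^h}.
\end{equation}
We may assume that $K_a>1$ and that $[a]$ is excess, as otherwise $\kappa_a=0$.

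\emph{Case 1: $a$ is not light.} The logarithm in \eqref{eq:diag} is at least
$\log2$. Since $K_a>T^5$ and $\lambda\asymp1/T$, we have
$\Lambda\kappa_a\le2\log K_a\le\lambda K_a^k\log2$.

\emph{Case 2: $a$ is light and $\sigma_{[a]}\ge e^{-h\Lambda}\Lambda/T$.} The
logarithm is at least $T-(5h+1)\log T$, so the right side of \eqref{eq:diag} is
at least $1+e^{-h}K_a^k/k$. By $e^{x-1}\ge x$ with $x=k(\log K_a-1)$, this is at
least $\log K_a\ge\Lambda\kappa_a$.

\emph{Case 3: $a$ is light and $\sigma_{[a]}<e^{-h\Lambda}\Lambda/T$.} Let
$u\ne[a]$ be a multiset of the fibre that can lie in $Y$. It has an atom
$b\ne a$, and $K_b\le e^{h\Lambda}w_u$ because all its entries have $K>1$. Thus
\[
 \PR(a\in Y,\ u\subset Y)\le\rho_a\rho_b\le2\rho_ae^{h\Lambda}w_u/\Lambda .
\]
Summing over $u$ gives $\kappa_a\le2\rho_a/T$, so
$\Lambda\kappa_a\le10\log T/T\le1$.

Multiply \eqref{eq:diag} by $p_a$ and sum, using $p_aK_a^k=e^{k\Lambda}w_{[a]}$
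and \eqref{eq:Delta}. Adding the unsampled mass and the cost in
Lemma~\ref{lem:sample}, we obtain
\[
 \Lambda\delta_f\le\sum_{a\text{ not heavy}}p_a\ell_a+\sum_{a\text{ light}}p_a
 +(\lambda+8/\Lambda)e^{k\Lambda}\Delta_f .
\]
Lemma~\ref{lem:budget} finishes the proof.
\end{proof}

Over the integers, the factor $1/T$ improves to $1/\Lambda$.

\begin{proposition}[Integer $h$-fold sums]\label{prop:Zh}
If $G=\Z$ and $f=(s,\chi)$, then
\[
 \Lambda\delta_f\le D+O(e^{k\Lambda}\Delta_f/\Lambda)+O(\Lambda^{-2}).
\]
\end{proposition}

\begin{proof}
Take $\rho_a=2\log_+K_a/\Lambda$ for small atoms and $\rho_a=\log K_a/\Lambda$
for the others. Then $\Lambda(1-\rho_a)\le\ell_a$. Also either $\rho_a=0$ or
$\Lambda(1-\rho_a)\ge\ell_a-2T$, so in all cases
\begin{equation}\label{eq:rhoexp}
 \rho_a\le\exp\bigl(-(\ell_a-2T)/\Lambda\bigr).
\end{equation}
Make the deletions of Lemma~\ref{lem:sample}. Also delete $a$ whenever $[a]$ is
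excess and $Y$ contains both $a$ and the leader of its fibre. A fibre contains at
most one diagonal, so $f$ is injective on what remains. It remains to account for
this second rule, so let $[a]$ be excess.

If $a$ is not small, then $\log K_a\le\sqrt{K_a}\le K_a^k/\Lambda$. Hence
$\Lambda p_a\rho_a\le e^{k\Lambda}w_{[a]}/\Lambda$, and by \eqref{eq:excess}
these deletions contribute $O(e^{k\Lambda}\Delta_f/\Lambda)$.

If $a$ is small, let $W_a$ be the nonempty set of atoms other than $a$ in the
leader. Then $a$ is the average of these atoms, weighted by their multiplicities,
so a given set equals $W_a$ for at most $h^h$ atoms $a$. At most
$he^\Lambda\Lambda^{-5}$ nonempty sets $W$ of size at most $h$ satisfy
$\prod_{b\in W}p_b\ge\Lambda^5e^{-\Lambda}$. The small atoms whose $W_a$ is such
a set have total mass $O(\Lambda^{-3})$, and we count them as lost. For every
other $a$ we have $\sum_{b\in W_a}\ell_b\ge\Lambda-5T$, so \eqref{eq:rhoexp}
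gives
\[
 \PR(W_a\subset Y)\le\exp\bigl(-1+(2h+5)T/\Lambda\bigr)\le\tfrac12 .
\]
This event is independent of $a\in Y$. The probability that $a$ is either
unsampled or deleted by the second rule is therefore at most
$1-\rho_a/2\le\ell_a/\Lambda$. Sum over the atoms and use $H(X)\le D$.
\end{proof}

When $2G$ is finite, the diagonals crowd into a few fibres. In that case the
threshold deletion of \cite{Woo} suffices, once the mass below the threshold is
estimated more carefully.

\begin{proposition}[Finitely many doubles]\label{prop:double}
Let $2G$ be finite and $g\le e^{\sqrt L}$. Put $\theta=2$ if $g|2G|=1$ and
$\theta=1$ otherwise. Then
\[
 \Phi^G_{2,g}(C,D)\le\frac{D}{L+\log(\theta D)+1-O(L^{-1/2})}.
\]
\end{proposition}

\begin{proof}
Let $X$ satisfy both constraints, and choose $f=(s,\chi)$ with
$\Delta_f\le(1+1/L)C$. Put
\[
 \tau=CL^3,\qquad Q=\sum_{p_a<\tau}p_a,\qquad P=\sum_{p_a<\tau}p_a^2 .
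\]
Delete the atoms below $\tau$, and a lightest atom from each remaining excess
pair $u$. That atom has mass at most $w_u/\tau$, so \eqref{eq:excess} gives
$\delta_f\le Q+O(L^{-3})$. It is therefore enough to prove the stated bound for
$Q$, and we may assume $Q\ge D/(L+\log L)$. Note that
$Q\le D/\log(1/\tau)=O(1/L)$.

At most $N=g|2G|$ fibres contain a diagonal. Let $P_z$ be the part of $P$ coming
from fibre $z$. By \eqref{eq:Delta} and convexity,
\[
 \Delta_f\ge\sum_zP_z\log\frac{P_z}{\tau^2}\ge P\log\frac P{N\tau^2}.
\]
If $P\ge C/L^2$, the last logarithm is at least $L-O(\sqrt L)$. If $N=1$, all
diagonals share one fibre, of weight at least $\sum_ap_a^2\ge e^{-D}$, and so
$\Delta_f\ge P(2L-6\log L-D)$. In every case
\[
 P\le\bigl(1+O(L^{-1/2})\bigr)\frac C{\theta L}.
\]
By Jensen's inequality the atoms below $\tau$ contribute at least $Q\log(Q/P)$ to
$H(X)$. As in Lemma~\ref{lem:budget}, the others contribute at least $Q(1-Q)$.
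Hence
\[
 D/Q\ge\log(Q/P)+1-Q\ge L+\log(\theta D)+1-O(L^{-1/2}).\qedhere
\]
\end{proof}

\section{Correlated sampling under bounded two-torsion}\label{sec:correlated}

\begin{proposition}[Finite two-torsion]\label{prop:torsion}
Let $h=2$, let $t=|G[2]|$ be finite, and let $f=(s,\chi)$. Then
\[
 \Lambda\delta_f\le D+\Bigl(1+O\Bigl(\frac{\log T}T\Bigr)\Bigr)
 \frac{e^{\Lambda-3}}{2\Lambda T}\,\Delta_f+O\Bigl(\frac1{\Lambda T}\Bigr).
\]
\end{proposition}

We will choose the light atoms as an independent set in the graph of pairs with
popular sums. The obstacle is a relation $2a=b+c$ in which $b$ and $c$ are much
heavier than $a$. It costs little equivocation, yet $b$ and $c$ may both be kept
with probability bounded away from zero. A counting argument shows that, for
almost all $a$, their two sampling probabilities add up to at most $1+o(1)$. By
the next lemma we can then nearly switch off the clock of $a$ when both are kept,
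without changing its mean rate given either choice alone.

\begin{lemma}[Compensating weights]\label{lem:weight}
Let $0<\eta\le1$, and let $\xi,\xi'$ be independent Bernoulli variables whose
means satisfy $\rho+\rho'\le1+\eta$. Put
\[
 \mu=\max\{\rho\rho',(1-\rho)(1-\rho'),\eta\},\qquad
 \omega=1-\frac{(\xi-\rho)(\xi'-\rho')}\mu .
\]
Then $0\le\omega\le2/\eta$ and $\E[\omega\xi\xi']\le\eta$.
\end{lemma}

\begin{proof}
Put $\beta=(1-\rho)(1-\rho')$. The product $(\xi-\rho)(\xi'-\rho')$ lies between
$-1$ and $\max\{\rho\rho',\beta\}$, which bounds $\omega$. Since
$\rho\rho'-\beta=\rho+\rho'-1\le\eta$, we have $0\le\mu-\beta\le\eta$. Therefore
$\E[\omega\xi\xi']=\rho\rho'(\mu-\beta)/\mu\le\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:torsion}]
We use two properties of $f$: different pairs in one fibre are disjoint, and a
fibre contains at most $t$ diagonals. Call distinct atoms $a,c$ \emph{twins} if
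$[a]$ and $[c]$ lie in the same fibre.

\emph{Step 1: the atoms that are not light.} Put each such atom $b$ in a random
set $Y$, independently, with probability
\[
 \rho_b=\min\{1,(\log K_b+10T)/\Lambda\},
\]
and let $\xi_b$ be the indicator of this event. Heavy atoms have $\rho_b=1$, and
\begin{equation}\label{eq:medium}
 \Lambda\PR(b\notin Y)=\ell_b-10T\qquad(b\text{ medium}).
\end{equation}

Call a small atom $a$ \emph{exceptional} if
$\sigma_{[a]}\ge\Lambda^5e^{-\Lambda}$ or if it has a twin $c$ with
$p_c\ge\Lambda^5e^{-\Lambda}$, and \emph{regular} otherwise. At most
$e^\Lambda\Lambda^{-5}$ fibres, and at most that many atoms, have weight at least
$\Lambda^5e^{-\Lambda}$. So there are at most $2te^\Lambda\Lambda^{-5}$
exceptional atoms, of total mass at most $2t\Lambda^{-3}$.

A regular atom $a$ is \emph{threatened by $\{b,c\}$} if $\{b,c\}$ is the leader
of the fibre of $[a]$, $b\ne c$, and neither $b$ nor $c$ is light. In that case
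$p_bp_c<\Lambda^5e^{-\Lambda}$, so $\log K_b+\log K_c\le\Lambda+5T$ and
\begin{equation}\label{eq:sumrho}
 \rho_b+\rho_c\le1+25T/\Lambda\le1+T^{-3}.
\end{equation}
For a light atom $a$ threatened by $\{b,c\}$, let $\omega_a$ be the weight of
Lemma~\ref{lem:weight} for $\xi_b,\xi_c$ and $\eta=T^{-3}$. For all other light
atoms put $\omega_a=1$. Then $0\le\omega_a\le2T^3$, and
\begin{equation}\label{eq:orth}
 \E\omega_a=1,\qquad \E[\omega_a\xi_{b'}]=\rho_{b'},\qquad
 \E[\omega_a\omega_{a'}]=1
\end{equation}
for every $b'$ that is not light and every light $a'\ne a$ that is not a twin of
$a$. Indeed, products of the centred variables $\xi_b-\rho_b$ over different
index sets are orthogonal, and two atoms threatened by the same pair are twins.

\emph{Step 2: the light atoms.} Join distinct light atoms, writing $a\sim a'$, if
$\sigma_{\{a,a'\}}\ge\Lambda^2T^{-30}e^{-2\Lambda}$. Put
$v_a=\Lambda^{-1}\sum_{a'\sim a}K_{a'}$, which is finite. An edge has weight
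$2p_ap_{a'}\le2T^{10}e^{-2\Lambda}$. Keeping only the edges in \eqref{eq:Delta}
therefore gives
\begin{equation}\label{eq:edges}
 \Delta_f\ge(2T-40\log T-\log2)\,\Lambda e^{-\Lambda}\sum_{a\text{ light}}p_av_a .
\end{equation}

Let $\bar K_a=\min\{K_a,T\}$. Given $\xi=(\xi_b)$, give the light atoms
independent exponential clocks with rates $x_a=\omega_a\bar K_a/\Lambda$; a clock
of rate zero never rings. Put $a$ in $Y$ if its clock rings by time $T$ and
before the clocks of all its neighbours. Then $Y$ contains no edge. With
$r_a=x_a+\sum_{a'\sim a}x_{a'}$ we have
$\PR(a\in Y\mid\xi)=\int_0^Tx_ae^{-r_az}\,dz$. The inequality
$1-e^{-x}\ge x/(1+x)$ now gives
\begin{equation}\label{eq:clock}
 \frac{x_a}{r_a+1/T}\le\PR(a\in Y\mid\xi)\le Tx_a\le\frac{T^2\omega_a}\Lambda .
\end{equation}
By \eqref{eq:orth}, treating $a$ and its twins separately,
\[
 \E[\omega_ar_a]\le v_a+t(2T^3)^2T/\Lambda\le v_a+1/T .
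\]
Jensen's inequality for the probability measure $\omega_a\,d\PR$ turns the lower
bound in \eqref{eq:clock} into $\Lambda\PR(a\in Y)\ge\bar K_a/(v_a+2/T)$. Hence
\[
 \Lambda\PR(a\in Y)+e^{-3}(v_a+2/T)\ge2\sqrt{e^{-3}\bar K_a}\ge\log K_a-1 .
\]
For $K_a\le T$ the last step is $2\sqrt x\ge2+\log x$. For $T<K_a\le T^5$ it
holds because $T$ is large. We conclude that
\begin{equation}\label{eq:light}
 \Lambda\PR(a\notin Y)\le\ell_a+1+e^{-3}v_a+1/T\qquad(a\text{ light}).
\end{equation}

We also need a bound on joint probabilities. Put $\pi_a=2T^4\bar K_a/\Lambda$ for
light atoms and $\pi_a=\rho_a$ for the others. Given $\xi$, the clocks are
independent, and the clock of $a$ rings by time $T$ with probability at most
$\pi_a$. So for every finite set $W$ of atoms,
\begin{equation}\label{eq:joint}
 \PR(W\subset Y)\le\prod_{a\in W}\pi_a .
\end{equation}
From the definitions,
\begin{equation}\label{eq:pi}
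 \pi_a\le2T^4K_a/\Lambda\ \text{ for all }a,\qquad
 \pi_a\le2T^5/\Lambda\ \text{ if }K_a\le\Lambda^5 .
\end{equation}

\emph{Step 3: the deletion rules.} Apply both of the following rules to the
original set $Y$.
\begin{enumerate}
\item[(i)] If $Y$ contains a nondiagonal excess pair $u$ and another pair of its
fibre, delete a lightest atom of $u$.
\item[(ii)] If $a\in Y$ and $[a]$ is excess, delete $a$ when $Y$ contains a twin
of $a$ or the leader of the fibre of $[a]$.
\end{enumerate}
Suppose two pairs of one fibre survive. By (i), each is a diagonal or the leader.
One of them is excess, and (ii) removes it, a contradiction. So $f$ is injective
on the surviving pairs.

\emph{Step 4: the cost of rule} (i). Let $u=\{a,b\}$ be a nondiagonal excess pair
with $p_a\le p_b$. We show that it triggers (i) with probability
$O(K_b\Lambda^{-2}T^{-2})$.

Suppose first that $b$ is not light. If $a$ is not light either, then
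$\PR(u\subset Y)\le\rho_b^2$. If $a$ is light, then
$\PR(u\subset Y)\le T^2\rho_b/\Lambda$ by \eqref{eq:clock} and \eqref{eq:orth}.
Both bounds are at most $T(\log K_b+10T)^2/\Lambda^2$. This is
$O(K_b\Lambda^{-2}T^{-2})$, because $(\log K+10T)^2/K$ decreases for $K\ge T^5$
and is $O(T^{-3})$ at $K=T^5$.

Suppose next that $a$ and $b$ are light. Since $Y$ contains no edge, we may
assume $e^{2\Lambda}\sigma_u<\Lambda^2T^{-30}$. The other nondiagonal pairs
$\{c,c'\}$ of the fibre then satisfy $\sum K_cK_{c'}\le\Lambda^2T^{-30}$, and each
of its diagonals $[c]$ has $K_c\le\Lambda T^{-15}$. All these pairs are disjoint
from $u$. By \eqref{eq:joint} and \eqref{eq:pi}, the probability is at most
\[
 \frac{2T^5}\Lambda\cdot\frac{2T^4K_b}\Lambda\,\bigl(4T^{-22}+2tT^{-11}\bigr)
 =O(K_b\Lambda^{-2}T^{-2}).
\]

Since $p_aK_b\le e^\Lambda w_u$, it follows from \eqref{eq:excess} that $\Lambda$
times the expected mass deleted by (i) is
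$O\bigl(e^\Lambda\Delta_f/(\Lambda T^2)\bigr)$.

\emph{Step 5: the cost of rule} (ii). Let $[a]$ be excess, and let $\kappa_a$ be
the probability that (ii) deletes $a$. If $a$ is not small, then
$\Lambda\kappa_a\le\log K_a+10T\le12TK_a/\Lambda^2$. By \eqref{eq:excess}, such
atoms contribute $O(e^\Lambda\Delta_fT/\Lambda^2)$ to
$\Lambda\sum_ap_a\kappa_a$. Exceptional atoms contribute $O(\Lambda^{-2})$.

Now let $a$ be regular. Its twins have $K<\Lambda^5$. By \eqref{eq:joint} and
\eqref{eq:pi}, the probability that $Y$ contains $a$ together with a twin, or
together with a light atom of the leader, is $O(T^{10}/\Lambda^2)$. The only
other way to trigger (ii) is that $a$ is threatened by $\{b,c\}$ and
$a,b,c\in Y$. If $a$ is light, then by \eqref{eq:clock} and
Lemma~\ref{lem:weight} this has probability at most
$T^2\E[\omega_a\xi_b\xi_c]/\Lambda\le1/(\Lambda T)$. If $a$ is medium, it has
probability $\rho_a\rho_b\rho_c\le4T/\Lambda$, since $\rho_a\le12T/\Lambda$ and
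\eqref{eq:sumrho} gives $\rho_b\rho_c\le\frac13$. Thus, for regular $a$,
\[
 \Lambda\kappa_a\le2/T\quad(a\text{ light}),\qquad
 \Lambda\kappa_a\le5T\quad(a\text{ medium}).
\]

\emph{Step 6: summation.} The term $-10T$ in \eqref{eq:medium} absorbs the cost
$5T$. Combining \eqref{eq:medium}, \eqref{eq:light} and Steps 4 and 5,
\[
 \Lambda\delta_f\le\sum_{a\text{ not heavy}}p_a\ell_a
 +\sum_{a\text{ light}}p_a\Bigl(1+e^{-3}v_a+\frac3T\Bigr)
 +O\Bigl(\frac{e^\Lambda\Delta_f}{\Lambda T^2}\Bigr)+O(\Lambda^{-2}).
\]
Now apply Lemma~\ref{lem:budget} and \eqref{eq:edges}.
\end{proof}

\section{Blocks from affine maps}\label{sec:blocks}

The estimate \eqref{eq:light} is nearly an equality when the graph is a disjoint
union of cliques of suitable size. We now realize such a graph by addition, with
no other repeated sums.

\begin{lemma}[Affine blocks]\label{lem:block}
Let $m\ge2$, $r\ge1$, $R=2^r$ and $\nu=\lceil\log_2m\rceil$. For some finite set
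$J$ there is a set $F\subset\Z^J$ of nonzero $0/1$ vectors, partitioned into
$R^{\nu(\nu+1)/2}$ classes of size $m$, with the following properties.
\begin{enumerate}
\item The sum of two distinct points of one class has exactly $R$ unordered
representations in $F$, each by two distinct points of one class. Every other
element of $F+F$ has exactly one.
\item Every $B_2[g]$ subset of $F$ has at most $(1+gm^2/R)|F|/m$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=\F_2^\nu$ and fix $I\subset W$ with $|I|=m$. Let $V$ be the space of
$r$-tuples $M=(M_1,\dots,M_r)$ of symmetric $\nu\times\nu$ matrices over $\F_2$.
Regard $M$ as the linear map $W^r\to W$ given by $Mx=\sum_iM_ix_i$, and consider
the affine maps
\[
 \varphi(x)=a+Mx,\qquad a\in I,\ M\in V .
\]
Put $J=W^r\times W$, and let $F$ consist of the indicator vectors of their
graphs. A class consists of the $m$ maps with a given linear part, so there are
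$|V|=R^{\nu(\nu+1)/2}$ classes.

(1) Two pairs of maps give the same sum in $\Z^J$ exactly when
\begin{equation}\label{eq:pointwise}
 \{\varphi_1(x),\varphi_2(x)\}=\{\varphi_3(x),\varphi_4(x)\}
 \quad\text{as multisets, for every }x\in W^r .
\end{equation}
Suppose this holds for two different pairs. By cancellation, $\varphi_3$ differs
from both $\varphi_1$ and $\varphi_2$. Each of the sets
$\{\varphi_3=\varphi_1\}$ and $\{\varphi_3=\varphi_2\}$ is then empty or a proper
affine subspace, and together they cover $W^r$. They must be complementary
hyperplanes. After exchanging $\varphi_1$ and $\varphi_2$ if necessary, there are
a nonzero linear form $\psi(x)=\sum_ic_i^{\mathsf T}x_i$ and nonzero vectors
$z,z'\in W$ with
\[
 \varphi_3+\varphi_1=z\psi,\qquad \varphi_3+\varphi_2=z'(1+\psi).
\]
Both linear parts lie in $V$, so all the matrices $zc_i^{\mathsf T}$ and
$z'c_i^{\mathsf T}$ are symmetric. Over $\F_2$ this forces $c_i\in\{0,z\}$ and
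$c_i\in\{0,z'\}$. Some $c_i$ is nonzero, so $z=z'$. Hence $\varphi_1+\varphi_2$
is the nonzero constant $z$, which means that $\varphi_1,\varphi_2$ are distinct
members of one class. Since \eqref{eq:pointwise} also gives
$\varphi_3+\varphi_4=\varphi_1+\varphi_2$,
\[
 \{\varphi_3,\varphi_4\}=\{\varphi_1+M',\varphi_2+M'\},\qquad
 M'=z\psi\in\{0,zz^{\mathsf T}\}^r .
\]
Conversely, let $\varphi_1+\varphi_2=z\ne0$ and $M'\in\{0,zz^{\mathsf T}\}^r$.
Then $M'x\in\{0,z\}$, so adding $M'$ either fixes or exchanges the two values at
each $x$, and \eqref{eq:pointwise} holds. The $R$ choices of $M'$ give pairs in
$R$ different classes.

(2) Let a $B_2[g]$ set have $n_M$ points in class $M$. By (1) there are
$\binom m2|V|/R$ repeated sums, so $\sum_M\binom{n_M}2\le g\binom m2|V|/R$. Now
sum the inequality $n_M\le1+\binom{n_M}2$ over $M$.
\end{proof}

\begin{lemma}[General position]\label{lem:generic}
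Let $2G$ be infinite and let $\Gamma$ be a finite subgroup of $G$. There are
$e_0,e_1,\ldots\in G$ such that a finite sum $\sum_ic_ie_i$ with integer
coefficients $|c_i|\le2$ lies in $\Gamma$ only if every $c_i$ is zero.
\end{lemma}

\begin{proof}
Choose $e_j$ so that neither $e_j$ nor $2e_j$ lies in the finite symmetric set
$\Gamma+\{\sum_{i<j}c_ie_i:|c_i|\le2\}$. This is possible because infinitely many
elements have their double outside that set. Then consider the last nonzero
coefficient in a sum.
\end{proof}

Taking $\Gamma=\{0\}$ and sending the coordinate vectors to the $e_i$, we can
copy any finite set of $0/1$ vectors into $G$ without creating or destroying an
equality between pair sums.

\section{Sharpness: three families of examples}\label{sec:sharp}

Each example has $n$ atoms of equal mass $p$ and one further atom $y$. For $h=2$,
the parameters $d$ and $\gamma$ from the introduction will be as follows.
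\begin{center}
\begin{tabular}{@{}llll@{}}
\hline
group & blocks & $d\sim$ & $\gamma L\to$\\
\hline
$G[2]$ finite & affine blocks & $2L\log L$ & $1$\\
$G[2]$ and $2G$ infinite & points with a common double & $\log L$ & $0$\\
$2G$ finite & one independent set in $G[2]$ & $\theta L$ & $0$\\
\hline
\end{tabular}
\end{center}
The tuning of $n$ and $p$ is common to all three.

\begin{lemma}[Tuning]\label{lem:tune}
Let $L$ be large, $1\le d\le L^2$, and let $n_0\le e^{L/(2k)}$ be a positive
integer. There are $p=e^{-\ell}$ and a multiple $n$ of $n_0$, with $np\sim kD/L$
and
\begin{equation}\label{eq:ell}
 k\ell=L-\log L+\log(kdD)+O(\log L/L),
\end{equation}
for which the following holds. Let $X$ have $n$ atoms of mass $p$ and one of mass
$1-np$. Suppose that $\Delta_h^{[g]}(X)\le dnp^h$, and that every $B_h[g]$ set
contains at most $\gamma n$ of the $n$ atoms, where $\gamma\le2/L$. Then
$H(X)\le D$, $\Delta_h^{[g]}(X)\le C$, and
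\[
 \frac{kD}{\delta_{h,g}(X)}\le L-\log L+\log(kdD)+k+\gamma L+O(\log L/L).
\]
\end{lemma}

\begin{proof}
Define $\ell>0$ by $(\ell+1)e^{k\ell}=dDe^L$. Then $k\ell=L+O(\log L)$, and
substituting this back gives \eqref{eq:ell}. Let $n$ be the largest multiple of
$n_0$ with $q:=np\le D/(\ell+1)$. Then
\[
 H(X)=q\ell-(1-q)\log(1-q)\le q(\ell+1)\le D,\qquad dnp^h=dqe^{-k\ell}\le C .
\]
Also $q\ge D/(\ell+1)-n_0p$ and $n_0p\le e^{-L/(3k)}$. Since
$\delta_{h,g}(X)\ge(1-\gamma)q$, we get
$kD/\delta_{h,g}(X)\le k(\ell+1)(1+\gamma+O(L^{-2}))$. Insert \eqref{eq:ell}.
\end{proof}

Throughout this section $g\le e^{\sqrt L}$. If a fibre of $s$ consists of $R$
multisets of equal weight, spreading the $g$ labels evenly makes its contribution
to \eqref{eq:Delta} at most its total weight times $\log\lceil R/g\rceil$.

\subsection{Affine blocks}

Let $G$ be infinite with $G[2]$ finite, so that $2G$ is infinite. Take
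$m=\lceil L\rceil$ and a power of two $R$ with $gm^2\log L\le R<2gm^2\log L$. The
block $F$ of Lemma~\ref{lem:block} has $\log|F|=O(\sqrt L\log^2L)$. So we may
apply Lemma~\ref{lem:tune} with
\[
 h=2,\qquad n_0=|F|,\qquad d=m\log\lceil R/g\rceil=(1+O(\varepsilon))\,2L\log L .
\]
Place $n/n_0$ copies of $F$ on disjoint sets of coordinates, and let $y$ be the
unit vector in one more coordinate. The support of a pair sum shows which parts
the summands come from, and if the parts differ it determines both summands. Thus
all repeated sums lie within single copies. Move this configuration into $G$ by
Lemma~\ref{lem:generic}.

There are $n(m-1)/2$ pairs with a repeated sum, each of weight $2p^2$ and in a
fibre of size $R$. Hence $\Delta_2^{[g]}(X)\le dnp^2$. By
Lemma~\ref{lem:block}(2) we may take $\gamma=(1+1/\log L)/m$, and
Lemma~\ref{lem:tune} gives
\begin{equation}\label{eq:lowA}
 D/\Phi^G_{2,g}\le L+\log\log L+\log(2D)+2+O(\varepsilon).
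\end{equation}

\subsection{Torsion blocks}

Let $h\ge2$ and $m=g\lceil L\log L\rceil$. Apply Lemma~\ref{lem:tune} with
$n_0=m$ and $d=\log\lceil L\log L\rceil$, and put $N=n/m$. In
$\Z^{N+1}\times(\Z/h\Z)^{Nm}$, let $e_0,\dots,e_N$ and $\zeta_{ij}$ be the
standard generators of the two factors. Take $y=e_0$ and the $n$ points
\[
 e_i+\zeta_{ij},\qquad 1\le i\le N,\quad 1\le j\le m .
\]
An $h$-fold sum reveals the multiplicity of $y$, the number of summands in each
block, and the multiplicity modulo $h$ of each of the $n$ points. It therefore
determines the multiset unless one of these points occurs $h$ times. The repeated
sums are exactly $he_1,\dots,he_N$, each represented by $m$ diagonals. Hence
$\Delta_h^{[g]}(X)\le dnp^h$, and a $B_h[g]$ set has at most $g$ points in each
block. With $\gamma=g/m\le1/(L\log L)$ we obtain
\begin{equation}\label{eq:lowB}
 kD/\Phi_{h,g}\le L-\log L+\log\log L+\log(kD)+k+O(\varepsilon).
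\end{equation}

For $h=2$ the example exists in any $G$ with $G[2]$ and $2G$ infinite. Choose the
$\zeta_{ij}$ linearly independent in the $\F_2$-vector space $G[2]$, and take the
$e_i$ from Lemma~\ref{lem:generic} with $\Gamma$ their span. So \eqref{eq:lowB}
holds for $\Phi^G_{2,g}$ in every such group.

\subsection{A single repeated sum}

Let $G$ be infinite with $2G$ finite, so that $G[2]$ is infinite, and let
$\theta$ be as in Proposition~\ref{prop:double}. Apply Lemma~\ref{lem:tune} with
$h=2$, $n_0=1$ and $d=\theta(L+\log L)$; then $\ell=L+O(1)$. If $2G=\{0\}$ put
$y=0$, and otherwise choose $y$ with $2y\ne0$. Take linearly independent
$\zeta_1,\dots,\zeta_n\in G[2]$ whose span avoids $2y$ if $2y\ne0$. The only
repeated sum is $0$. It is represented by the diagonals $[\zeta_i]$, and also by
$[y]$ when $2G=\{0\}$.

If $\theta=1$, then $[y]$ either has a different sum or can be given its own
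label, so $\Delta_2^{[g]}(X)\le np^2\log n\le np^2\ell$. If $\theta=2$, the
diagonals $[\zeta_i]$ contribute at most $2np^2\ell$ to \eqref{eq:Delta}, and
$[y]$ contributes $w_{[y]}\log(1+np^2/w_{[y]})\le np^2$. In both cases
$\Delta_2^{[g]}(X)\le dnp^2$. Taking $\gamma=g/n\le L^{-2}$ gives
\begin{equation}\label{eq:lowC}
 D/\Phi^G_{2,g}\le L+\log(\theta D)+1+O(\log L/L).
\end{equation}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Let $H(X)\le D$ and $\Delta_h^{[g]}(X)\le C$. By \eqref{eq:reduce}, we may
replace $\delta_f$ by $\delta_{h,g}(X)$ and $\Delta_f$ by $C$ in
Propositions~\ref{prop:any}, \ref{prop:Zh} and~\ref{prop:torsion}. None of their
constants depends on $g$.

In Proposition~\ref{prop:any} take
$k\Lambda=L-\log L+\log\log L+\log(kD)+h$. Then $T=\log L+O(1)$ and
$e^{k\Lambda-h}C=kD\log L/L$, so
\[
 \Lambda\Phi_{h,g}\le D\Bigl(1+\frac{1+O(\varepsilon)}L\Bigr),
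 \qquad\text{and hence}\qquad
 \frac{kD}{\Phi_{h,g}}\ge k\Lambda-1-O(\varepsilon).
\]
This matches \eqref{eq:lowB} and proves Theorem~\ref{thm:general}(2). Since
$\Phi^G_{2,g}\le\Phi_{2,g}$, it also proves part 1 when $G[2]$ and $2G$ are
infinite.

If $G[2]$ is finite, take $\Lambda=L+\log\log L+\log(2D)+3$ in
Proposition~\ref{prop:torsion}. Then $e^{\Lambda-3}C=2D\log L$, so
\[
 \Lambda\Phi^G_{2,g}\le D\Bigl(1+\frac{1+O(\varepsilon)}\Lambda\Bigr),
 \qquad\text{and hence}\qquad
 \frac D{\Phi^G_{2,g}}\ge\Lambda-1-O(\varepsilon).
\]
This matches \eqref{eq:lowA}. If $2G$ is finite, Proposition~\ref{prop:double}
matches \eqref{eq:lowC}. Part 1 is now proved in all cases.

Part 3 is Proposition~\ref{prop:Zh} with $\Lambda=L/k$. Theorem~\ref{thm:main} is
the case $h=2$, $g=1$ of parts 1 and 2.
\end{proof}

\section{Finite sets and Tur\'an's bound}\label{sec:finite}

We use Tur\'an's theorem in the following form \cite{AS}: a graph with $n$
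vertices and average degree at most $d$ has an independent set of size at least
$n/(d+1)$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $2E(A)\le d|A|$. For each element of $A+A$ select one unordered
representation, taking the diagonal one if it exists. An integer has at most one
diagonal representation, so the unselected pairs form a simple graph on $A$ with
$E(A)$ edges. An independent set contains only selected pairs and is therefore
Sidon. Thus $b(A)\ge|A|/(d+1)$.

Conversely, take the block of Lemma~\ref{lem:block} with $m=d+1$, and let $A$ be
its copy in $\Z$ given by Lemma~\ref{lem:generic}. Exactly $d|A|/2$ pairs have a
repeated sum, so $2E(A)\le d|A|$. By Lemma~\ref{lem:block}(2),
$b(A)/|A|\le(1+m^2/R)/m$. Let $R\to\infty$.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{question}
For fixed $h\ge3$ and $D>0$, is
$(h-1)D/\Phi^\Z_{h,1}(C,D)=L+\log\log L+O(1)$?
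Theorem~\ref{thm:general}(3) gives the lower bound $L-O(1)$. One route to an upper
bound would be a $B_{h-1}$ analogue of Lemma~\ref{lem:block}, of size $e^{o(m)}$,
in which only the sums $(h-1)a+b$ within a class are repeated.
\end{question}

\begin{question}
For which list sizes do the expansions persist? The restriction
$g\le e^{\sqrt L}$ was chosen for convenience. Propositions~\ref{prop:any}
and~\ref{prop:torsion} hold for every $g$, but the affine blocks fit within the
entropy budget only when $\log g=O(L/\log^2L)$.
\end{question}

\begin{thebibliography}{9}

\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{Goh}
M.~K. Goh, \emph{On an entropic analogue of additive energy}, arXiv:2406.18798.

\bibitem{HR}
M.~E. Hellman and J.~Raviv, \emph{Probability of error, equivocation, and the
Chernoff bound}, IEEE Trans. Inform. Theory \textbf{16} (1970), 368--372.

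\bibitem{LL}
A.~Lewko and M.~Lewko, \emph{On the structure of sets of large doubling},
European J. Combin. \textbf{32} (2011), 688--708.

\bibitem{LGK}
R.~Li, L.~Gavalakis, and I.~Kontoyiannis, \emph{Entropic additive energy and
entropy inequalities for sums and products}, arXiv:2506.20813.

\bibitem{MT}
J.~Ma and Q.~Tang, \emph{Largest Sidon subsets in weak Sidon sets},
arXiv:2602.23282.

\bibitem{STY}
S.~Sakai, M.~Togasaki, and K.~Yamazaki, \emph{A note on greedy algorithms for the
maximum weighted independent set problem}, Discrete Appl. Math. \textbf{126}
(2003), 313--322.

\bibitem{Woo}
J.~O. Woo, \emph{Sharp entropic stability for Sidon sets and their
generalizations}, arXiv:2609.23922.

\end{thebibliography}

\end{document}
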